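\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the Bernstein--von Mises theorem for Gibbs posteriors on multivariate quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharya and Martin showed that the Gibbs posterior for a multivariate quantile concentrates at the root-$n$ rate and is asymptotically Gaussian in total variation. Their proof, like the shorter arguments available for convex losses, rests on a locally uniform approximation of the empirical risk. In this paper we prove both results without any uniform limit theorem. Two observations in general position already make the loss curve in every direction, so the ordinary law of large numbers, applied to pairs, gives a global envelope for the posterior. The rate then follows from the substitution $h \mapsto h/2$, and the Gaussian limit from dominated convergence. We also correct the centering in the original statement and determine exactly when the Hessian appearing in it exists.

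\smallskip

\emph{Keywords and phrases:} concentration rate; convexity; dominated convergence; generalized Bayes; geometric quantile.
\end{abstract}

\section{Introduction}
\label{S:intro}

A multivariate quantile is defined by minimizing an expected loss, and no likelihood comes attached to it. A posterior distribution for it can still be formed by letting the empirical risk stand in for the negative log-likelihood. \citet{bm} studied this {\em Gibbs posterior} and gave two theorems about it: it contracts around the true quantile at rate $n^{-1/2}$, and it has the Bernstein--von Mises property.

The second statement is easy to guess, since a mean and variance calculation shows that the rescaled empirical risk is nearly quadratic at each fixed point. The difficulty is that a posterior involves all points at once, and the loss is not smooth. The usual remedy is to make the quadratic approximation uniform on compact sets, by empirical process theory or by the convexity lemma, and then to deal with the tails.

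Is that uniformity needed? Here we show that it is not. To integrate a pointwise limit, a one-sided bound with crude constants is enough. Such a bound holds deterministically for two observations, and it can be summed over disjoint pairs. This gives a single lemma from which each theorem follows in a few lines, independently of the other. The only probabilistic limit tools are Chebyshev's inequality and the weak law of large numbers for bounded real variables. Section~\ref{S:background} sets the notation and reviews earlier proofs. Section~\ref{S:main} states the theorems, along with two corrections that the original statement requires. Section~\ref{S:discuss} has some closing comments, and the Appendix contains complete proofs.

\section{Background}
\label{S:background}

\subsection{Multivariate quantiles and their Gibbs posteriors}

Let $X_1,\ldots,X_n$ be iid from $P$ on $\RR^d$, and write $Pf=\int f\,dP$. We take $d \geq 2$; the case $d=1$ is added in Appendix~\ref{proof:one}. Fix $r \in (1,\infty)$, its conjugate exponent $q$, and a vector $u$ with $\|u\|_q<1$. The geometric quantile of \citet{chaudhuri} is associated with the loss
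\[ \ell_\theta(x) = \|x-\theta\|_r + \langle u, x-\theta\rangle, \]
which is convex and 2-Lipschitz in $\theta$ for the norm $\|\cdot\|_r$. For $x \neq \theta$, its gradient in $\theta$ has components
\[ \dot\ell_\theta(x)_j = \frac{|x_j-\theta_j|^{r-1}}{\|x-\theta\|_r^{r-1}}\sign(\theta_j-x_j)-u_j. \]
The quantile $\theta^\star$ minimizes the risk $R(\theta)=P(\ell_\theta-\ell_0)$, where subtracting $\ell_0$ avoids moment conditions. With empirical risk $R_n(\theta)=n^{-1}\sum_i \ell_\theta(X_i)$, prior distribution $\Pi$, and learning rate $\omega>0$, the Gibbs posterior is the probability measure
\[ \Pi_n(d\theta) \propto e^{-\omega nR_n(\theta)}\,\Pi(d\theta). \]

\subsection{Earlier proofs}

\citet{bm} obtain the rate from five lemmas, which involve a Donsker class, Bernstein's inequality, a prior mass bound, and a decomposition into shells. They then verify local asymptotic normality by an empirical process lemma and insert it, with the rate, into the argument of \citet{kv}. The approach of \citet{miller} to generalized posteriors is more direct, but it requires a cubic bound on the Taylor remainder of the empirical risk, which here has a kink at every observation.

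The simplest alternatives we know of use convexity, and they are the closest to the present work. \citet[Theorem~2.1]{hp} get a pointwise quadratic approximation by computing a mean and a variance. They make it locally uniform through the convexity lemma \citep{ag, pollard}, which says that pointwise convergence in probability of convex functions is uniform on compact sets. In their Theorem~4.2, on posterior means, they recenter at the empirical minimizer, extract an exponential envelope from the uniform approximation, and apply dominated convergence, under a growth bound on the prior density. \citet[Theorem~2]{brunel} proves convergence in total variation for log-concave likelihoods and priors when the risk is twice continuously differentiable near $\theta^\star$. He too starts from the locally uniform approximation, quoted from earlier work, and then estimates the normalizing constant and the $L_1$ distance in turn.

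We keep Hjort and Pollard's first and last steps, namely, the moment calculation and dominated convergence, and replace what lies between them by the pairing argument. The ingredients of that argument have precedents. That two non-collinear observations give a positive definite Hessian is a familiar reason for uniqueness of the spatial median \citep[e.g.,][]{elmhamdi}, and grouping observations is an old device in consistency proofs \citep{kw, perlman}. For $r=2$ and $u=0$, \citet[Theorem~2.3]{ms} give a growth bound of the same shape as \eqref{eq:growth} below, centered at the sample median and with constants depending on sample moments. Finally, comparing a log-concave function with its dilate, as we do for the rate, is standard in convex geometry.

\section{Gibbs posterior asymptotics}
\label{S:main}

\subsection{Concentration and asymptotic normality}

The conditions are those of \citet{bm}.

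\begin{assumption}
\label{a:density1}
$P$ has a density $p$, and $\theta^\star$ lies in a compact set $\XX$, with non-empty interior, on which $p$ is continuous and positive.
\end{assumption}

\begin{assumption}
\label{a:density2}
The density $p$ is locally bounded.
\end{assumption}

\begin{assumption}
\label{a:prior}
$\Pi$ has a density $\pi$ that is continuous and positive near $\theta^\star$.
\end{assumption}

\begin{theorem}
\label{thm:rate}
Let Assumptions~\ref{a:density1}--\ref{a:prior} hold. For every $\omega>0$ and every sequence $a_n\to\infty$,
\[ \E\,\Pi_n(\{\theta: \|\theta-\theta^\star\|_2>a_nn^{-1/2}\}) \to 0. \]
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:rate}.
\end{proof}

The second theorem is phrased in terms of the Hessian $V$ of $R$ at $\theta^\star$. We need it only in the weak sense of a symmetric matrix such that
\begin{equation}
\label{eq:V}
R(\theta^\star+t)-R(\theta^\star)=\tfrac12 t^\top Vt+o(\|t\|_2^2), \quad t\to0.
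\end{equation}
Existence of $V$ is settled in Section~\ref{SS:hessian}, and Lemma~\ref{lem:envelope} shows that it is positive definite whenever it exists. Put $S_n=n^{-1/2}\sum_i\dot\ell_{\theta^\star}(X_i)$ and $\Delta_n=V^{-1}S_n$.

\begin{theorem}
\label{thm:bvm}
Let Assumptions~\ref{a:density1}--\ref{a:prior} hold, and let $V$ satisfy \eqref{eq:V}. For every $\omega>0$,
\[ \sup_B\bigl|\Pi_n(\{\theta:n^{1/2}(\theta-\theta^\star)\in B\})-\nm_d(B\mid-\Delta_n,(\omega V)^{-1})\bigr|=o_P(1), \]
where the supremum is over Borel sets.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:bvm}.
\end{proof}

Three remarks relate these statements to the original ones.
\begin{itemize}
\item \citet{bm} print the mean as $\omega\Delta_n$. This is a slip. If both centerings were valid, then $(1+\omega)\Delta_n$ would tend to zero in probability. The central limit theorem rules this out, because $\|\dot\ell_{\theta^\star}\|_q\geq1-\|u\|_q>0$. The mean $-\Delta_n$ is the one that agrees with their quadratic expansion, and with the Gaussian approximation centered at the sample quantile that they go on to use.
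\item They assert that Assumptions~\ref{a:density1}--\ref{a:density2} imply the existence of $V$. This is true for $r\geq2$, but it can fail for $r<2$, and then the limit distribution is undefined. Theorem~\ref{thm:bvm} covers every case in which the statement has a meaning, and Theorem~\ref{thm:rate} holds whether or not $V$ exists.
\item Of the three assumptions, the proofs of the two theorems use only that $P$ has a density and that $\pi$ is continuous and positive at the point $\theta^\star$.
\end{itemize}

\subsection{Existence of the Hessian}
\label{SS:hessian}

Let $v(x)$ be the Hessian of $\|\cdot\|_r$ at a point $x$ with no zero coordinate, and define
\[ w(x)=\|x\|_r^{1-r}\sum_{j=1}^d|x_j|^{r-2}. \]

\begin{proposition}
\label{prop:V}
Under Assumptions~\ref{a:density1}--\ref{a:density2}, a matrix $V$ satisfying \eqref{eq:V} exists if and only if $\E\,w(X_1-\theta^\star)<\infty$, and then $V=\E\,v(X_1-\theta^\star)$. This condition always holds when $r\geq2$.
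\end{proposition}

\begin{proof}
See Appendix~\ref{proof:V}.
\end{proof}

So $V$ is given by the same integral as in \citet{bm}. That integral can diverge if $P$ crowds toward a coordinate hyperplane far from $\theta^\star$.

\begin{example}
Let $1<r<2$, $u=0$, and $X=(Y,Ze^{-Y^4})$, with $Y$ and $Z$ independent standard normal. The density of $X$ is smooth, positive, and symmetric, so Assumptions~\ref{a:density1}--\ref{a:density2} hold with $\theta^\star=0$. But on the event $|Z|\leq1$ we have $w(X)\geq e^{(2-r)Y^4}(1+|Y|)^{1-r}$. Hence $\E\,w(X)=\infty$ and $V$ does not exist.
\end{example}

\section{Concluding remarks}
\label{S:discuss}

In the proofs below, the infimum over the parameter is taken for two observations at a time, before any averaging. What remains to be averaged is a bounded real random variable, which is why no uniform limit theorem is needed. Nor do we need the sample quantile or a preliminary consistency result. The pairing does use the curvature of the loss itself, so it is not a substitute for the convexity lemma with arbitrary convex losses.

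Away from $\theta^\star$, the prior enters only through \eqref{eq:far}. The conclusion of that display still holds for an improper prior with $\int e^{-\lambda\|\theta\|_r}\pi(\theta)\,d\theta<\infty$ for some $\lambda>0$, after replacing $e^{-\omega\delta\sqrt n}$ by a constant times $e^{-(\omega\sqrt n-\lambda)\delta}$. The posterior is then proper with probability tending to one, and both theorems carry over. This includes the flat prior.

\appendix

\section{Proofs}

\subsection{Preliminary results}
\label{proof:prelim}

Translate so that $\theta^\star=0$, and write $\|\cdot\|$ for $\|\cdot\|_r$. The loss is Lipschitz in $\theta$ and almost surely differentiable at $0$, so dominated convergence gives $P\dot\ell_0=\dot R(0)=0$. Since $\dot\ell_0$ is bounded, $S_n=O_P(1)$ by Chebyshev's inequality.

For $x\neq0$, the gap between the loss and its tangent plane,
\[ \rho_t(x)=\ell_t(x)-\ell_0(x)-t^\top\dot\ell_0(x)=\|x-t\|-\|x\|+\sum_j\frac{|x_j|^{r-1}\sign(x_j)}{\|x\|^{r-1}}\,t_j, \]
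is convex in $t$ and satisfies $0\leq\rho_t\leq2\|t\|$ and $P\rho_t=R(t)-R(0)$. The rescaled empirical risk is
\[ G_n(h):=n\{R_n(h/\sqrt n)-R_n(0)\}=S_n^\top h+H_n(h), \qquad H_n(h):=\sum_{i=1}^n\rho_{h/\sqrt n}(X_i). \]
It is convex, with $G_n(0)=0$.

\begin{lemma}
\label{lem:envelope}
$C_n:=\sup_h\{\|h\|-G_n(h)\}=O_P(1)$. Moreover, any $V$ satisfying \eqref{eq:V} is positive definite.
\end{lemma}

\begin{proof}
If $x$ has no zero coordinate, then $t\mapsto\rho_t(x)$ is smooth near $0$, where it has value zero, gradient zero, and Hessian $v(x)$. With weights $\alpha_j=|x_j|^r/\|x\|^r$, differentiation gives
\begin{equation}
\label{eq:v}
t^\top v(x)t=(r-1)\|x\|\Bigl\{\sum_j\alpha_j(t_j/x_j)^2-\Bigl(\sum_j\alpha_jt_j/x_j\Bigr)^2\Bigr\}.
\end{equation}
The term in braces is the variance of the ratios $t_j/x_j$, so it is positive unless $t$ is a multiple of $x$. Hence, for two such points $x$ and $y$ that are linearly independent, $v(x)+v(y)$ is positive definite. For some $\eps\in(0,1)$, the sum $\rho_t(x)+\rho_t(y)$ is therefore at least $\eps\|t\|^2$ when $\|t\|\leq\eps$ and, by convexity, at least $\eps^2\|t\|$ when $\|t\|\geq\eps$. Thus
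\[ \kappa(x,y):=\inf_{t\neq0}\frac{\rho_t(x)+\rho_t(y)}{\min(\|t\|^2,\|t\|)}\in(0,4]. \]
The infimum can be taken over rational $t$, so $\kappa$ is measurable. Since $P$ has a density and $d\geq2$, the pair $(X_1,X_2)$ is almost surely of the above kind, so $c:=\frac13\E\,\kappa(X_1,X_2)>0$. Taking expectations gives $2P\rho_t\geq3c\|t\|^2$ for $\|t\|\leq1$, which proves the claim about $V$.

By the law of large numbers, $\sum_{i\leq n/2}\kappa(X_{2i-1},X_{2i})\geq cn$ with probability tending to one. On that event, summing over the pairs, and discarding the last nonnegative term if $n$ is odd, gives
\begin{equation}
\label{eq:growth}
H_n(h)\geq c\min(\|h\|^2,\sqrt n\,\|h\|)\quad\text{for all $h$}.
\end{equation}
Now $\|h\|-G_n(h)\leq T_n\|h\|-H_n(h)$, where $T_n=1+\|S_n\|_q=O_P(1)$. So $C_n\leq T_n^2/(4c)$ whenever \eqref{eq:growth} holds and $T_n\leq c\sqrt n$, and this has probability tending to one.
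\end{proof}

The posterior density of $h=\sqrt n\,\theta$ is proportional to
\[ f_n(h)=e^{-\omega G_n(h)}\pi_n(h),\qquad\pi_n(h)=\pi(h/\sqrt n)/\pi(0). \]
Choose $\delta>0$ so that $\frac12\leq\pi_n\leq2$ on the ball $U_n=\{h:\|h\|\leq\delta\sqrt n\}$. Since $\int\pi_n=n^{d/2}/\pi(0)$, Lemma~\ref{lem:envelope} gives
\begin{equation}
\label{eq:far}
\int_{U_n^c}f_n\leq e^{\omega C_n}e^{-\omega\delta\sqrt n}\,n^{d/2}/\pi(0)=o_P(n^{-d/2}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{proof:rate}

Norms on $\RR^d$ are equivalent and posterior probabilities are bounded, so it suffices to show that $A_n=\{h:\|h\|>a_n\}$ has posterior probability $o_P(1)$. By convexity, $G_n(h/2)\leq G_n(h)/2$. So, for $h\in A_n\cap U_n$,
\[ G_n(h)-G_n(h/2)\geq\tfrac12G_n(h)\geq\tfrac12(a_n-C_n), \]
and hence $f_n(h)\leq4e^{-\omega(a_n-C_n)/2}f_n(h/2)$. Integrating,
\[ \frac{\int_{A_n\cap U_n}f_n}{\int f_n}\leq2^{d+2}e^{-\omega(a_n-C_n)/2}=o_P(1). \]
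The Lipschitz property gives $G_n(h)\leq2$ for $\|h\|\leq n^{-1/2}$, so $\int f_n$ is at least a positive constant times $n^{-d/2}$ for large $n$. By \eqref{eq:far}, the posterior probability of $U_n^c$ is $o_P(1)$ too. \qed

\subsection{Proof of Theorem~\ref{thm:bvm}}
\label{proof:bvm}

Let $Q(h)=\frac12h^\top Vh$. For fixed $h$, \eqref{eq:V} and the bounds $0\leq\rho_t\leq2\|t\|$ give
\begin{equation}
\label{eq:moments}
\E H_n(h)=nP\rho_{h/\sqrt n}\to Q(h),\qquad\operatorname{Var}H_n(h)\leq nP\rho_{h/\sqrt n}^2\leq\frac{2\|h\|}{\sqrt n}\,\E H_n(h)\to0.
\end{equation}
So $f_n(h)/g_n(h)\to1$ in probability, where $g_n(h)=e^{-\omega\{S_n^\top h+Q(h)\}}$ is proportional to the $\nm_d(-\Delta_n,(\omega V)^{-1})$ density.

Fix $M>0$ and let $I_n$ be the indicator of the event $\{C_n\leq M,\ \|S_n\|_q\leq M\}$. Then
\[ I_n\,|f_n(h)1_{U_n}(h)-g_n(h)|\leq2e^{\omega(M-\|h\|)}+e^{\omega\{M\|h\|-Q(h)\}}. \]
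The right side is non-random and integrable in $h$. For each $h$, the left side is bounded and tends to zero in probability, hence in mean. By Fubini's theorem and dominated convergence, $\E\{I_n\int|f_n1_{U_n}-g_n|\}\to0$. Since $C_n$ and $S_n$ are $O_P(1)$, we can make $\limsup_n\E(1-I_n)$ arbitrarily small by the choice of $M$. Together with \eqref{eq:far}, this gives
\[ \int|f_n-g_n|=o_P(1). \]
Completing the square shows that $\int g_n\geq\int e^{-\omega Q}$, a positive constant. By the triangle inequality,
\[ \int\Bigl|\frac{f_n}{\int f_n}-\frac{g_n}{\int g_n}\Bigr|\leq\frac{2\int|f_n-g_n|}{\int g_n}=o_P(1), \]
and the left side is twice the supremum in the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:V}}
\label{proof:V}

Here $\lesssim$ hides constants depending only on $r$. We first show that
\begin{equation}
\label{eq:dom}
\rho_t(x)\lesssim w(x)\|t\|^2
\end{equation}
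when $x$ has no zero coordinate. Both sides are homogeneous of degree one in $(x,t)$, so take $\|x\|=1$, in which case $w(x)\geq1$. If $\|t\|\geq1$, use $\rho_t\leq2\|t\|$. If $\|t\|<1$, the inequality $s-1\leq(s^r-1)/r$ at $s=\|x-t\|$ gives
\[ \rho_t(x)\leq\sum_j|x_j|^r\psi(t_j/x_j),\qquad\psi(s)=r^{-1}(|1-s|^r-1+rs). \]
Its behavior at zero and at infinity shows that $\psi(s)\lesssim s^2$ for $r\leq2$ and $\psi(s)\lesssim s^2+|s|^r$ for $r>2$. The term $s^2$ contributes at most $w(x)\|t\|^2$ to the sum, and the term $|s|^r$, when present, contributes $\|t\|^r\leq w(x)\|t\|^2$. This proves \eqref{eq:dom}.

Suppose $Pw<\infty$. As $t\to0$, the ratio $\{\rho_t(x)-\frac12t^\top v(x)t\}/\|t\|^2$ tends to zero for almost every $x$, and its absolute value is $\lesssim w(x)$ by \eqref{eq:v} and \eqref{eq:dom}. Dominated convergence gives \eqref{eq:V} with $V=Pv$.

Next, $\E\|X_1\|^{-1}<\infty$ because $p$ is locally bounded and $d\geq2$. If $r\geq2$, then $w(x)\leq d/\|x\|$, so $Pw<\infty$. For any $r$, if \eqref{eq:V} holds, then Fatou's lemma along the coordinate axes gives $P\operatorname{tr}v\leq\operatorname{tr}V$. By \eqref{eq:v}, $w(x)\leq(r-1)^{-1}\operatorname{tr}v(x)+d/\|x\|$, so again $Pw<\infty$. \qed

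\subsection{The univariate case}
\label{proof:one}

Both theorems also hold for $d=1$, with $\theta^\star$ taken interior to $\XX$ as it is in the proofs of \citet{bm}. Only Lemma~\ref{lem:envelope} needs a new argument. Now $\rho_t(x)$ equals $2|t-x|$ for $x$ between $0$ and $t$ and vanishes otherwise, so \eqref{eq:V} holds with $V=2p(0)>0$. For fixed $b>0$, \eqref{eq:moments} gives $G_n(\pm b)/b\geq Vb/2-|S_n|+o_P(1)$. So, for large $b$, the event that $G_n(b)\geq b$ and $G_n(-b)\geq b$ eventually has probability as close to one as we wish. On this event, convexity gives $G_n(h)\geq|h|$ for $|h|\geq b$, while $G_n(h)\geq-|S_n||h|$ always. Thus $C_n\leq b(1+|S_n|)$ on the event, and $C_n=O_P(1)$. \qed

\begin{thebibliography}{99}

\bibitem[Andersen and Gill(1982)]{ag}
Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. {\em Ann. Statist.}, 10:1100--1120.

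\bibitem[Bhattacharya and Martin(2020)]{bm}
Bhattacharya, I. and Martin, R. (2020). Gibbs posterior inference on multivariate quantiles. arXiv:2002.01052.

\bibitem[Brunel(2026)]{brunel}
Brunel, V.-E. (2026). Bernstein--von Mises theorem for log-concave posteriors. arXiv:2602.10256.

\bibitem[Chaudhuri(1996)]{chaudhuri}
Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. {\em J. Amer. Statist. Assoc.}, 91:862--872.

\bibitem[El-Mhamdi et~al.(2021)]{elmhamdi}
El-Mhamdi, E.-M., Farhadkhani, S., Guerraoui, R., and Hoang, L.-N. (2021). On the strategyproofness of the geometric median. arXiv:2106.02394.

\bibitem[Hjort and Pollard(1993)]{hp}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

\bibitem[Kiefer and Wolfowitz(1956)]{kw}
Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\em Ann. Math. Statist.}, 27:887--906.

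\bibitem[Kleijn and van~der Vaart(2012)]{kv}
Kleijn, B.~J.~K. and van~der Vaart, A.~W. (2012). The Bernstein--von-Mises theorem under misspecification. {\em Electron. J. Stat.}, 6:354--381.

\bibitem[Miller(2021)]{miller}
Miller, J.~W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. {\em J. Mach. Learn. Res.}, 22; arXiv:1907.09611.

\bibitem[Minsker and Strawn(2023)]{ms}
Minsker, S. and Strawn, N. (2023). The geometric median and applications to robust mean estimation. arXiv:2307.03111.

\bibitem[Perlman(1972)]{perlman}
Perlman, M.~D. (1972). On the strong consistency of approximate maximum likelihood estimators. In {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume~1, pages 263--281.

\bibitem[Pollard(1991)]{pollard}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. {\em Econometric Theory}, 7:186--199.

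\end{thebibliography}

\end{document}
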